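# Implicit Parameter-free Online Learning: Paying the Logarithm in One Direction Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free online algorithms compete with every point $u$ without a learning rate, but their regret bounds exceed that of optimally tuned gradient descent by the square root of a logarithm. This is also true of the implicit algorithm of Chen, Cutkosky, and Orabona (2022), which uses truncated linear models. We show that the logarithm need only multiply the variance of the subgradients *in the direction of $u$*. The full variance enters with no logarithm and with a constant arbitrarily close to 1. A lower bound shows that the constants of both variance terms are essentially optimal. Our algorithm uses one subgradient per round, never overshoots the truncated model, and has a closed form update, also in its coordinate-wise version. For nonnegative losses bounded at the origin, its regret is $O((1+\|u\|)\sqrt T)$, with no logarithmic factor at all.

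## 1 Introduction

We consider Online Convex Optimization (OCO) on $\mathbb R^d$ (Zinkevich, 2003). In round $t$ the learner chooses $w_t$, then observes a convex loss $\ell_t$ and a subgradient $g_t\in\partial\ell_t(w_t)$ with $\|g_t\|\le1$. Its performance against a competitor $u$ is measured by
$$\mathrm{Regret}_T(u)\triangleq\sum_{t=1}^T\ell_t(w_t)-\sum_{t=1}^T\ell_t(u).$$

With the best learning rate in hindsight, the bound for Online Gradient Descent (OGD) is $\|u\|\sqrt{\sum_t\|g_t\|^2}$. *Parameter-free* algorithms approach this bound for all $u$ at once, at the price of a logarithm under the square root.

For nonnegative losses, Chen, Cutkosky, and Orabona (2022) combined parameter-free learning with the *truncated linear models* of Asi and Duchi (2019). Their update uses a damped subgradient $g_t^+=h_tg_t$, with $h_t\in[0,1]$, which is a subgradient of the model at the *next* iterate. Their main theorem can be written as
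$$\mathrm{Regret}_T(u)=O\Big(1+\|u\|\sqrt{V_T\Lambda}+\|u\|\Lambda\Big),\qquad V_T\triangleq\sum_{t=1}^T(2h_t-h_t^2)\|g_t\|^2, \tag{1}$$
where $\Lambda=\ln(e+\|u\|(1+V_T))$. For linear models, where $h_t=1$, later work has refined the argument of the logarithm and the leading constant. The product $V_T\Lambda$ remains in those bounds, and lower bounds show that it cannot always be avoided.

These lower bounds, however, put all the subgradients on the line through $u$. We show that this is the only direction in which the logarithm multiplies the variance. Define the *directional variance*
$$Q_T(u)\triangleq\sum_{t=1}^T(2h_t-h_t^2)\langle g_t,u\rangle^2\ \le\ \|u\|^2V_T .$$
For any $\gamma\in(0,1]$, our algorithm guarantees
$$\mathrm{Regret}_T(u)\le 1+(1+\gamma)\Big(\|u\|\sqrt{V_T}+\sqrt{2Q_T(u)\Lambda_T(u)}\Big)+\frac{24}{\gamma}\|u\|\Lambda_T(u), \tag{2}$$
where $\Lambda_T(u)=O(\Lambda)$ for fixed $\gamma$. Thus (2) implies (1), and it reduces to the oracle-tuned rate when $Q_T(u)$ is small. To our knowledge, (2) is new even for linear losses. We also prove the following.

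- On a two-dimensional example our regret is $(1+\gamma+o(1))\|u\|\sqrt T$. The algorithm behind (1) and the standard potential-based algorithms all suffer $\Omega(\|u\|\sqrt{T\ln T})$ on it.
- For the hinge and logistic losses, $Q_T(u)$ can be replaced, up to constants, by $\|u\|$ times the loss of $u$. Whenever $\ell_t(0)$ is bounded, the logarithms can be removed entirely.
- The coordinate-wise variant has a closed form update. This answers a question raised in the conclusion of Chen et al. (2022).
- The constants $1$ and $\sqrt2$ in (2) cannot be lowered.

The cost is a factor $O(\ln t)$ in time and memory over gradient descent.

Sections 2 and 3 cover earlier work and background, and Section 4 explains why existing algorithms do not achieve (2). Section 5 gives the algorithm and the main theorem. Sections 6, 7, and 8 treat small losses, coordinate-wise updates, and the lower bound.

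## 2 Related work

**Parameter-free OCO Algorithms** We use the coin-betting framework of Orabona and Pál (2016), with the betting fraction learned online as in Cutkosky and Orabona (2018). Mhammedi and Koolen (2020) and Jacobsen and Cutkosky (2022) sharpened the logarithm in gradient-adaptive bounds. Zhang, Yang, Cutkosky, and Paschalidis (2024) obtained a leading term $\|u\|\sqrt{\sum_t\|g_t\|^2\ln(\|u\|/\epsilon)}$ with constant close to $\sqrt2$, allowing regret of order $\epsilon\sqrt{\sum_t\|g_t\|^2}$ at the origin. In all these dimension-free bounds the logarithm multiplies the full variance. Other recent work concerns unknown Lipschitz constants (Cutkosky and Mhammedi, 2024; Grand-Clément, Kwon, and Orabona, 2026) and gradient variation (Zhao et al., 2026). We do not address those forms of adaptivity.

**Directional Variance** Full-matrix algorithms have regret $\tilde O(\sqrt{d\sum_t\langle g_t,u\rangle^2})$ and use at least $d^2$ time per round (Cutkosky and Orabona, 2018; Mhammedi and Koolen, 2020).

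The closest result to ours is that of Cutkosky and Sarlos (2019) for linear losses. They choose the betting fraction with a second parameter-free learner. Their bound is the larger of $\tilde O(\sqrt{\sum_t\langle g_t,u\rangle^2})$ and a term of order $\|u\|\sqrt{\sum_t\|g_t\|^2\ln T}$. A more recent inner learner would reduce this $\ln T$ to an iterated logarithm.

When $h_t=1$, each of our bettors is essentially their reduction with constant-step OGD as the inner learner. We remove the remaining factor by running a grid of step sizes, as in van Erven and Koolen (2016), and adding the bets, as in Cutkosky (2019). The resulting bound has the shape of the Gaussian tail bound $\|X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|\ln(1/\delta)}$.

**Truncated Linear Models and Implicit Updates** The quantity $V_T$ appears in the analysis of implicit updates by McMahan (2010). The regret decomposition and the implicit notion of wealth that we use are due to Chen et al. (2022). Jacobsen and Cutkosky (2022) give implicit parameter-free updates that adapt to the variability of the gradients. Chen and Orabona (2023) develop an implicit Follow-The-Regularized-Leader framework that includes truncated models. Their adaptive bound uses strongly convex regularizers and so grows quadratically in $\|u\|$.

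**Small and Bounded Losses** Sakaue (2026) proves small-loss bounds for nonsmooth losses on bounded domains. Section 6 uses the same self-bounding observation as that work: the negative part of the instantaneous regret is at most the loss of the competitor. Vovk (2006) obtained $O((1+\|u\|)\sqrt T)$ regret for square-loss regression with bounded labels, where the learner sees the features before predicting. Our Corollary 5 gives this rate in the general OCO protocol.

## 3 Preliminary

Norms are Euclidean, $\Pi_B$ is the projection onto $B$, and $\mathbf e_i$ is the $i$-th basis vector. Losses are convex and nonnegative unless stated otherwise. A known lower bound on a loss can always be shifted to zero.

**Truncated Linear Model** The model of $\ell_t$ at $w_t$ is
$$\hat\ell_t(w)\triangleq\max\{\ell_t(w_t)+\langle g_t,w-w_t\rangle,\,0\}.$$
It lies below $\ell_t$ and agrees with it at $w_t$. We call the set where the affine part vanishes the *corner*. There, $hg_t$ is a subgradient of $\hat\ell_t$ for every $h\in[0,1]$.

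**Implicit Regret Decomposition** Suppose that $g_t^+=h_tg_t\in\partial\hat\ell_t(w_{t+1})$. Following Chen et al. (2022), apply the subgradient inequality for $\hat\ell_t$ at $w_t$ and at $w_{t+1}$:
$$\begin{aligned}\ell_t(w_t)-\ell_t(u)&\le\langle g_t,w_t-w_{t+1}\rangle+\langle g_t^+,w_{t+1}-u\rangle\\&=h_t\langle g_t,w_t-u\rangle+(1-h_t)\langle g_t,w_t-w_{t+1}\rangle\ \triangleq\ \phi_t(u).\end{aligned}\tag{3}$$
We write $\mathrm{Regret}^+_T(u)\triangleq\sum_{t\le T}\phi_t(u)$ and $\theta_T\triangleq-\sum_{t\le T}g_t^+$.

**The Oracle Rate** For implicit OGD, with $w_1=0$ and $w_{t+1}=w_t-\eta g_t^+$, expanding the square gives
$$\phi_t(u)=\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta}+\frac\eta2(2h_t-h_t^2)\|g_t\|^2 .$$
Hence $\mathrm{Regret}^+_T(u)\le\|u\|^2/(2\eta)+\eta V_T/2$. For a given sequence $(g_t,h_t)$, the best $\eta$ turns this into $\|u\|\sqrt{V_T}$, which we call the oracle rate.

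## 4 Difficulties in Removing the Logarithmic Factor

One might hope to obtain (2) by a better analysis of a standard algorithm. The next example rules this out.

Call an algorithm for linear losses *radial* if, on unit-norm gradients, $\|w_{t+1}\|$ is determined by $t$ and $\|\sum_{i\le t}g_i\|$. Examples are the Krichevsky–Trofimov algorithm of Orabona and Pál (2016), FreeGrad (Mhammedi and Koolen, 2020), and the static-regret algorithm of Jacobsen and Cutkosky (2022).

**Proposition 1.** *Let $n$ be even, $J=\lfloor\sqrt{2n\ln n}\rfloor$, and $T=n+J$. In $\mathbb R^2$, set $z_t=(-1)^t\mathbf e_2$ for $t\le n$ and $z_t=-\mathbf e_1$ for $t>n$. Let $\ell_t(w)=\max\{n^3+\langle z_t,w\rangle,0\}$ and $u=n^3\mathbf e_1$. Then, as $n\to\infty$,*
$$\mathrm{Regret}_T(u)\ge(1-o(1))\,\|u\|\sqrt{2T\ln T}$$
*for Algorithm 1 of Chen et al. (2022). The same holds for every radial algorithm that guarantees constant regret at the origin at all times.*

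The proof is in Appendix B. On this example $V_T\le T$, $Q_T(u)\le J\|u\|^2$, and $\Lambda=O(\ln T)$, so (2) gives $(1+\gamma+o(1))\|u\|\sqrt T$. The algorithms in the proposition are slowed down by early gradients that are orthogonal to $u$.

We will avoid this by running several bettors with different step sizes, which creates a second difficulty. All bettors must share one value of $h_t$, and $h_t$ depends on the sum of their *next* bets. Under the wealth recursion of Chen et al. (2022), each next bet is a rational function of $h_t$ with its own denominator. The degree of the equation for $h_t$ therefore grows with the number of bettors. The same coupling is the reason why their coordinate-wise algorithm needs bisection.

## 5 Parameter-free OCO with Directional Variance

**A Family of Bettors** Bettor $k\ge0$ has wealth $W_k$ and a vector betting fraction $\beta_k$, and the learner predicts $\sum_kW_k\beta_k$. The bettor updates $\beta_k$ by a gradient step of size $\eta_k$ on its log-wealth. Bettors with small step sizes join late, so the horizon need not be known.

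**Sharing the Implicit Cost** By (3), the bettors must jointly pay the linear loss $h_t\langle g_t,w_t\rangle$ and the extra cost $(1-h_t)\langle g_t,w_t-w_{t+1}\rangle$. Only the total of the extra cost is prescribed, so we are free to choose how to split it. We split it in proportions that *do not depend on $h_t$*. This makes the implicit equation linear in $h_t$, however many bettors there are.

---

**Algorithm 1** Implicit coin-betting with shared cost

**Input:** $\gamma\in(0,1]$ and endowments $\epsilon_0,\epsilon_1,\ldots>0$.

**Initialize:** $r=\gamma/12$, $\rho=1+\sqrt\gamma$, $B=\{\beta:\|\beta\|\le r\}$, $\eta_k=r^2\rho^{-2k}$, $W_k=\epsilon_k$, $\beta_k=0$.

**For** $t=1,2,\ldots$, with $k$ ranging over the *active* bettors $\{k\ge0:\rho^k\le t\}$:

1. Predict $w_t=\sum_kW_k\beta_k$. Receive $\ell_t(w_t)$ and $g_t$.
2. For each $k$, set $\delta_k=\frac12\big(\beta_k-\Pi_B(\beta_k-2\eta_kg_t)\big)$, $\ x_k=\langle g_t,\beta_k\rangle$, and $a_k=\langle g_t,\delta_k\rangle$.
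3. Set $\Delta=\sum_kW_k(x_k^2+a_k)$ and $\xi=\Delta^{-1}\sum_kW_kx_k(x_k^2+3a_k)$. If $\Delta=0$, set $\xi=0$.
4. Set $s=\min\{1,\ell_t(w_t)/\Delta\}$. If $\Delta=0$, set $s=1$.
5. Set $h_t=\dfrac{s(1-\xi)}{1-s\xi}$ and $\kappa=(1-h_t)s$.
6. For each $k$, set $q_k=1-h_tx_k-\kappa(x_k^2+a_k)$ and update
$$W_k\leftarrow q_kW_k,\qquad\beta_k\leftarrow\beta_k-\frac{h_t+2\kappa x_k}{q_k}\,\delta_k .$$

---

When the projection is inactive, $\delta_k=\eta_kg_t$. At most $1+2\gamma^{-1/2}\ln t$ bettors are active in round $t$, and each costs $O(d)$ operations. We write $W_{k,T}$ for the wealth of bettor $k$ after round $T$, so $W_{k,T}=\epsilon_k$ if it has not yet been active.

**Theorem 2.** *Let the losses be convex and nonnegative with $\|g_t\|\le1$, and let $\epsilon>0$. For all $T$ and all $u\in\mathbb R^d$, Algorithm 1 satisfies $\mathrm{Regret}_T(u)\le\mathrm{Regret}_T^+(u)\le\Psi_T(u)$, where*
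$$\Psi_T(u)\triangleq E_T+(1+\gamma)\Big(\|u\|\sqrt{V_T}+\sqrt{2Q_T(u)\Lambda_T(u)}\Big)+\frac{24}{\gamma}\|u\|\Lambda_T(u),$$
*in each of the following cases.*

*(a) If $\epsilon_k=\frac{\epsilon}{(k+1)(k+2)}$, then $E_T=\epsilon$ and*
$$\Lambda_T(u)=\ln\left(e+\frac1\epsilon\max\Big\{\frac{24\|u\|}{\gamma},\sqrt{Q_T(u)}\Big\}\Big(2+\frac{\ln(1+V_T)}{\sqrt\gamma}\Big)^2\right).$$

*(b) If $\epsilon_k=\epsilon\rho^k$, then $E_T=2\epsilon\sqrt{1+V_T}$ and $\Lambda_T(u)=\ln\big(e+\frac{24\|u\|}{\gamma\epsilon}\big)$.*

*The inequality $\mathrm{Regret}^+_T(u)\le\Psi_T(u)$ remains true if step 4 is replaced by any choice of $s\in[0,1]$.*

We outline the argument here and give the complete proof in Appendix A.

*Proof sketch.* The function $F(z)=-\ln(1-h_tz-\kappa(z^2+a_k))$ is convex, $F(x_k)=-\ln q_k$, and the coefficient of $\delta_k$ in step 6 is $F'(x_k)$. An OGD analysis then shows that for every short vector $v$, up to factors $1+O(\gamma)$ and an additive constant,
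$$\ln\frac{W_{k,T}}{\epsilon_k}\gtrsim\langle\theta_T,v\rangle-\frac{Q_T(v)}2-\frac{\|v\|^2}{2\eta_k}-\frac{\eta_kV_T}{2}.$$
For the best $k$, the last two terms together are about $\|v\|\sqrt{V_T}$, which is *homogeneous of degree one* in $v$. Put $v=u/m$ and multiply by $m$. This term becomes $\|u\|\sqrt{V_T}$ whatever $m$ is. What remains of the regret is about $m\ln(m/\epsilon_k)+Q_T(u)/(2m)$, so optimizing $m$ couples the logarithm with $Q_T(u)$ only. ∎

**Comparison with Parameter-Free Bounds** Take $\epsilon=\gamma=1$ in case (a). Bounding $Q_T(u)$ by $\|u\|^2V_T$ gives (1), so nothing needs to be tuned.

To see the gain, let $M_T=\sum_t(2h_t-h_t^2)g_tg_t^\top$, and let $d_{\rm eff}=\operatorname{tr}M_T/\|M_T\|_{\rm op}$ be its effective rank. For every $u$, the two variance terms of $\Psi_T(u)$ sum to at most
$$(1+\gamma)\,\|u\|\sqrt{V_T}\,\Big(1+\sqrt{2\Lambda_T(u)/d_{\rm eff}}\Big).$$
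A logarithmic effective rank is therefore enough to remove the multiplicative logarithm.

Fixing $s=1$ gives $h_t=1$, and hence an algorithm for arbitrary linear losses. With a known Lipschitz constant, case (a) then improves the static bound of Jacobsen and Cutkosky (2022) in the same way, and case (b) improves that of Zhang et al. (2024).

**Relation to Implicit Updates** As in (1), the sequence $(g_t,h_t)$ depends on the algorithm that is run. The comparison with (1) is nevertheless between like quantities. The proof of (1) bounds $\mathrm{Regret}_T^+$ for an arbitrary sequence $(g_t,h_t)$. So does Theorem 2, because $s\mapsto h_t$ is a bijection of $[0,1]$.

### 5.1 Computation of $h_t$ and No Overshooting

We now check that step 5 solves the implicit equation exactly. Lemma 9 in Appendix A shows that $W_k>0$, $a_k\ge0$, and $h_t\in[0,1]$ in every round.

**Theorem 3.** *For any choices of $s\in[0,1]$, Algorithm 1 satisfies $\langle g_t,w_t-w_{t+1}\rangle=s\Delta$ in every round, and*
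$$\mathrm{Regret}^+_T(u)=\sum_{k\ge0}(\epsilon_k-W_{k,T})+\langle\theta_T,u\rangle. \tag{4}$$
*With $s$ as in step 4, we also have $\ell_t(w_t)+\langle g_t,w_{t+1}-w_t\rangle\ge0$ and $h_tg_t\in\partial\hat\ell_t(w_{t+1})$.*

*Proof.* Bettors that become active in round $t+1$ have $\beta_k=0$ and do not affect $w_{t+1}$. The next bet of an active bettor is $W_k(q_k\beta_k-(h_t+2\kappa x_k)\delta_k)$, in terms of the values before step 6. Hence
$$\langle g_t,w_t-w_{t+1}\rangle=\sum_kW_k\big[h_t(x_k^2+a_k)+\kappa x_k(x_k^2+3a_k)\big]=(h_t+\kappa\xi)\Delta .$$
This also holds if $\Delta=0$, since then all $x_k$ and $a_k$ vanish. By step 5,
$$h_t+\kappa\xi=h_t(1-s\xi)+s\xi=s, \tag{5}$$
which proves the first claim.

In round $t$ the bettors together lose
$$\sum_kW_k(1-q_k)=h_t\langle g_t,w_t\rangle+(1-h_t)s\Delta=\phi_t(0).$$
Summing over $t$ gives (4).

Finally, step 4 gives $s\Delta\le\ell_t(w_t)$, so the affine part of $\hat\ell_t$ is nonnegative at $w_{t+1}$. If $s=1$, then $h_t=1$ and $g_t$ is a subgradient there. If $s<1$, then $w_{t+1}$ is in the corner, where $h_tg_t$ is a subgradient. ∎

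## 6 Logarithm-free Regret from Small Losses

The directional variance can be controlled by quantities that do not depend on the learner. Let $L_T(u)=\sum_{t\le T}\ell_t(u)$ and $\bar L_T(u)=L_T(u)+\min\{L_T(0),L_T(2u)\}$.

**Corollary 4.** *In both cases of Theorem 2,*
$$\mathrm{Regret}_T(u)\le\tfrac32E_T+(1+2\gamma)\|u\|\sqrt{V_T}+9\sqrt{\|u\|\,\bar L_T(u)\,\Lambda_T(u)}+\frac{126}\gamma\|u\|\Lambda_T(u).$$

*Proof.* Write $\Psi,\Lambda,Q,\bar L$ for the values at $u$. Let $u'\in\{0,2u\}$ attain the minimum in $\bar L$. Since $\Lambda_T(2u)\le\Lambda+\ln2\le2\Lambda$, we have $\Psi_T(u')\le4\Psi$.

By (3), $\phi_t(v)\ge-\ell_t(v)$ for every $v$, so $|\phi_t(v)|\le\phi_t(v)+2\ell_t(v)$. Also $h_t|\langle g_t,u\rangle|=|\phi_t(u)-\phi_t(u')|$. Applying Theorem 2 at both $u$ and $u'$,
$$Q\le2\|u\|\sum_{t\le T}h_t|\langle g_t,u\rangle|\le2\|u\|(5\Psi+2\bar L).$$
Therefore
$$(1+\gamma)\sqrt{2Q\Lambda}\le2\sqrt{20\|u\|\Psi\Lambda}+2\sqrt{8\|u\|\bar L\Lambda}\le\frac\gamma3\Psi+\frac{60}\gamma\|u\|\Lambda+6\sqrt{\|u\|\bar L\Lambda}.$$
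Substitute this into the definition of $\Psi$ and solve for $\Psi$, using $\frac1{1-\gamma/3}\le\frac32$ and $\frac{1+\gamma}{1-\gamma/3}\le1+2\gamma$. ∎

The hinge and logistic losses of linear predictors satisfy $\ell_t(2u)\le2\ell_t(u)$, so $\bar L_T(u)\le3L_T(u)$. For these losses, the logarithm under the square root multiplies only the loss of the competitor.

**Corollary 5.** *Under the assumptions of Theorem 2, suppose that $\ell_t(0)\le M$ for all $t$, where $M$ need not be known. Use case (b) with $\epsilon=1$. There is a constant $C$, depending only on $\gamma$ and $M$, such that for all $T$ and $u$,*
$$\mathrm{Regret}_T(u)\le\big((1+3\gamma)\|u\|+C\big)\sqrt T .$$

*Proof.* Let $A=M+3$. Since $E_T\le3\sqrt T$, the total loss of the learner is at most $L_T(0)+E_T\le AT$. The claim follows at once if $\|u\|\ge A\sqrt T$ or $L_T(u)\ge AT$.

Otherwise $\bar L_T(u)\le2AT$ and $\|u\|\le\sqrt{A\|u\|T}$. The last two terms in Corollary 4 then sum to at most $\frac{140}\gamma\sqrt{A\|u\|T}\,\Lambda_T(u)$. It suffices to take
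$$C=5+\sup_{z\ge0}\Big[\frac{140}\gamma\sqrt{Az}\,\ln\Big(e+\frac{24z}\gamma\Big)-\gamma z\Big]<\infty.\qquad∎$$

## 7 Coordinate-wise Updates in Closed Form

Partition the coordinates into blocks $I$, and let $v_I$ denote the projection of a vector $v$ onto block $I$. Give each block its own family of bettors $(I,k)$, with endowments $\epsilon_k$. Run Algorithm 1 with two changes: bettor $(I,k)$ uses $g_{t,I}$ in step 2, and the sums in steps 1 and 3 run over all active pairs $(I,k)$. There is still a single $h_t$, given by step 5.

**Theorem 6.** *Suppose that the losses are convex and nonnegative and that $\|g_{t,I}\|\le1$ for every block. The block algorithm never overshoots $\hat\ell_t$, and*
$$\mathrm{Regret}_T(u)\le\sum_I\Psi_T^I(u_I),$$
*where $\Psi_T^I$ is the bound of Theorem 2 computed from the sequence $(g_{t,I},h_t)$.*

*Proof.* The vectors $\beta_{I,k}$ and $\delta_{I,k}$ are supported on $I$, so their inner products with $g_t$ and with $g_{t,I}$ agree. The proofs of Lemma 9 and Theorem 3 therefore apply with $(I,k)$ in place of $k$. They give no overshooting and
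$$\mathrm{Regret}_T(u)\le\sum_I\Big[\sum_k(\epsilon_k-W_{I,k,T})+\langle\theta_{T,I},u_I\rangle\Big].$$
Lemmas 10 and 11 concern one bettor at a time, so they hold for bettor $(I,k)$ with gradients $g_{t,I}$. The proof of Theorem 2 bounds the right side of (4) using only Lemmas 11 and 12 and the positivity of the wealths. It therefore bounds each bracket by $\Psi^I_T(u_I)$. ∎

Blocks of size one give the coordinate-wise guarantee of Chen et al. (2022), now without bisection.

## 8 Optimality of the Constants

The following lower bound matches the sum of our two variance terms, even for learners that see the whole loss function. It combines the classical orthogonal-gradient construction with the tail argument of Streeter and McMahan (2012).

**Theorem 7.** *For every $\nu\in(0,1)$ there is a constant $C_\nu$ with the following property. Let $1\le n<T$ be integers, $d\ge T-n$, and $E,U>0$. Suppose that $\Gamma\triangleq\ln(U\sqrt T/E)$ satisfies $C_\nu\le\Gamma\le n/C_\nu$. Consider a deterministic learner with $\mathrm{Regret}_T(0)\le E$ on all sequences of convex 1-Lipschitz losses with infimum zero. Then there are such a sequence and a competitor $u$ with $\|u\|=U$ for which $\sum_t\langle g_t,u\rangle^2\le(n+1)U^2$ and*
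$$\mathrm{Regret}_T(u)\ge(1-\nu)\,U\big(\sqrt T+\sqrt{2n\Gamma}\big).$$

The proof is in Appendix C. To compare with Theorem 2, fix $\gamma$ and let $\Gamma\to\infty$ with $\Gamma/n\to0$. In case (a) take $E=\epsilon\le U$, and in case (b) take $E=2\epsilon\sqrt{1+T}$. In both cases $\Lambda_T(u)\le(1+o(1))\Gamma$, and on these instances
$$\Psi_T(u)\le(1+\gamma+o(1))\,U\big(\sqrt T+\sqrt{2n\Gamma}\big).$$
The regime $n\Gamma\ll T$ shows that the constant $1$ cannot be lowered. The regime $n\Gamma\gg T$ shows the same for $\sqrt2$.

## 9 Conclusion

The multiplicative logarithm in parameter-free learning is needed only for the variance along the competitor. We proved this for implicit updates with truncated linear models, with essentially optimal constants and a closed form update.

Two questions remain. The first is whether a bounded number of bettors is enough, which would bring the cost per round back to $O(d)$. The second is whether an update of this kind can replace $\bar L_T(u)$ by $L_T(u)$ in Corollary 4 for all losses. Our results are theoretical, and we have not evaluated the algorithm empirically.

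## Appendix A. Proof of Theorem 2

We need five lemmas. Throughout, $s\in[0,1]$ is arbitrary and
$$c\triangleq\frac1{1-3r}=\frac1{1-\gamma/4}\le1+\frac\gamma3\le\frac43 .$$

**Lemma 8.** *Let $\beta\in B$, $\|g\|\le1$, $0<\eta\le r^2$, and $\delta=\frac12(\beta-\Pi_B(\beta-2\eta g))$. Then:*

1. *$\|\delta\|\le\eta\|g\|$ and $0\le\langle g,\delta\rangle\le\eta\|g\|^2$.*
2. *$\beta-\alpha\delta\in B$ for all $\alpha\in[0,2]$.*
3. *$\langle\delta,\beta-v\rangle\ge\eta\langle g,\beta-v\rangle$ whenever $\|v\|\le r/2$.*

*Proof.* Let $z=\beta-2\delta$ be the projected point. The optimality condition $\langle\beta-2\eta g-z,\beta-z\rangle\le0$ reads $\|\delta\|^2\le\eta\langle g,\delta\rangle$. With Cauchy–Schwarz, this gives the first claim. The second holds because $\beta-\alpha\delta$ lies on the segment from $\beta$ to $z$.

For the third, note that $2(\delta-\eta g)=(\beta-2\eta g)-z=\mu z$ for some $\mu\ge0$, and that $\|z\|=r$ if $\mu>0$. In that case
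$$\langle z,\beta-v\rangle=\|z\|^2+2\langle z,\delta\rangle-\langle z,v\rangle\ge r(r-2r^2-r/2)\ge0.\qquad∎$$

**Lemma 9.** *In every round, $W_k>0$, $\beta_k\in B$, $0\le a_k\le r^2$, and*
$$0\le h_t\le1,\qquad0\le\kappa\le(1-h_t)\min\{1,ch_t\}.$$
*Moreover, $|h_tz+\kappa(z^2+a_k)|\le r$ for all $|z|\le r$, and $\alpha_k\triangleq(h_t+2\kappa x_k)/q_k\in[0,ch_t]$.*

*Proof.* Suppose that $W_k>0$ and $\beta_k\in B$ at the start of the round, as is true initially. Then $|x_k|\le r$, and $0\le a_k\le r^2$ by Lemma 8. It follows that $|\xi|\le3r\le1/4$.

Since $0\le s(1-\xi)\le1-s\xi$, we have $h_t\in[0,1]$. The algebraic identity (5) gives $s\le h_t+3rs$, that is, $s\le ch_t$. This proves the bound on $\kappa=(1-h_t)s$.

For $|z|\le r$,
$$|h_tz+\kappa(z^2+a_k)|\le h_tr+(1-h_t)2r^2\le r.$$
In particular $q_k\ge1-r$, so $W_k$ stays positive.

Finally, $|2\kappa x_k|\le2rch_t\le h_t$ and $1+2rc=(1-r)c$. Hence $0\le\alpha_k\le ch_t\le2$, and $\beta_k$ stays in $B$ by Lemma 8. ∎

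**Lemma 10.** *Let bettor $k$ be active in round $t$, and let $\beta_k'$ be its fraction after step 6. For all $\|v\|\le r/2$,*
$$\ln q_k\ge-\langle g_t^+,v\rangle+\frac{\|\beta_k'-v\|^2-\|\beta_k-v\|^2}{2\eta_k}-\frac{c^2}2(2h_t-h_t^2)\big(\langle g_t,v\rangle^2+\eta_k\|g_t\|^2\big).$$

*Proof.* Drop the indices, and set $y=\langle g,v\rangle$ and $b=y^2+\eta\|g\|^2$. By Lemma 9, the function
$$F(z)=-\ln\big(1-hz-\kappa(z^2+a)\big)$$
is finite on $[-r,r]$. It is convex, being the negative logarithm of a positive concave function. Also $F(x)=-\ln q$ and $F'(x)=\alpha$.

Since $\beta'=\beta-\alpha\delta$ with $0\le\alpha\le ch$, Lemma 8 gives
$$D\triangleq\frac{\|\beta'-v\|^2-\|\beta-v\|^2}{2\eta}=-\frac\alpha\eta\langle\delta,\beta-v\rangle+\frac{\alpha^2\|\delta\|^2}{2\eta}\le\alpha(y-x)+\frac{c^2h^2}2\eta\|g\|^2 .$$
By convexity, $F(x)+\alpha(y-x)\le F(y)$. Hence
$$-\ln q+D\le F(y)+\frac{c^2h^2}2\eta\|g\|^2. \tag{6}$$

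To bound $F(y)$, let $p=\kappa(y^2+a)$ and $\zeta=hy+p$. Lemmas 8 and 9 give $0\le p\le\min\{r,\ ch(1-h)b\}$ and $|\zeta|\le r$. Since $|y|\le r/2$,
$$\zeta^2\le h^2y^2+p(2|y|+p)\le h^2y^2+2rp.$$
The power series of the logarithm gives $-\ln(1-\zeta)\le\zeta+\frac{\zeta^2}{2(1-r)}$. Using $1/(1-r)\le c$, we obtain
$$F(y)\le hy+\frac{p+h^2y^2/2}{1-r}\le hy+c^2\Big(h(1-h)b+\frac{h^2y^2}2\Big).$$
Substituting into (6) yields $-\ln q+D\le hy+c^2(h-h^2/2)\,b$, which is the claim. ∎

**Lemma 11.** *For all $k\ge0$, all $T$, and all $\|v\|\le r/2$,*
$$\ln\frac{W_{k,T}}{\epsilon_k}\ge\langle\theta_T,v\rangle-\frac{c^2}2Q_T(v)-\Big(\rho^k\|v\|+\frac{\|v\|^2}{2\eta_k}+\frac{c^2\eta_kV_T}2\Big).$$

*Proof.* Sum Lemma 10 over the rounds $\rho^k\le t\le T$, of which there may be none. The squared distances telescope from $\beta_k=0$. The variance terms are nonnegative, so their sums are at most $Q_T(v)$ and $V_T$. Fewer than $\rho^k$ rounds are omitted, and each contributes at most $\|v\|$ to $\langle\theta_T,v\rangle$. ∎

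**Lemma 12.** *For $0<\lambda\le r/2$ and $V\ge0$, there is a $k\ge0$ such that*
$$\rho^k\lambda+\frac{\lambda^2}{2\eta_k}+\frac{c^2\eta_kV}2\le1+(1+\gamma)\lambda\sqrt V \tag{7}$$
*and*
$$\frac{r^2\sqrt V}{2\lambda}\le\rho^{2k}\le\max\Big\{1,\frac{3r^2\sqrt V}\lambda\Big\}. \tag{8}$$

*Proof.* Let $\tau=\sqrt{1+r^2}\in[1,c]$ and $\eta^\star=\tau\lambda/(c\sqrt V)\in(0,\infty]$. Since $\rho^k\lambda=r\lambda/\sqrt{\eta_k}\le\frac12+\frac{r^2\lambda^2}{2\eta_k}$, the left side of (7) is at most
$$\frac12+\frac{\tau^2\lambda^2}{2\eta_k}+\frac{c^2\eta_kV}2 .$$

**Case $\eta^\star>\eta_0$.** Take $k=0$. The second term is at most $\tau^2/8\le1/2$, and the third is at most $c\tau\lambda\sqrt V/2\le\lambda\sqrt V$.

**Case $\eta^\star\le\eta_0$.** Consecutive step sizes have ratio $\rho^2$, so some $k$ has $\eta_k/\eta^\star\in[1/\rho,\rho]$. For this $k$, the last two terms sum to
$$\frac{c\tau\lambda\sqrt V}2\Big(\frac{\eta^\star}{\eta_k}+\frac{\eta_k}{\eta^\star}\Big)\le c\tau\Big(1+\frac\gamma{2\rho}\Big)\lambda\sqrt V .$$
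Since $c\le1+\gamma/3\le\rho$ and $\tau\le1+\gamma/288$, the coefficient is at most $(1+5\gamma/6)(1+\gamma/288)\le1+\gamma$. This proves (7).

For (8), recall that $\rho^{2k}=r^2/\eta_k$ and $\rho\le2$. In both cases $\eta_k\le2\eta^\star$, which gives the lower bound. In the first case $\rho^{2k}=1$. In the second, $\eta_k\ge\eta^\star/2$ and $2c/\tau\le3$ give the upper bound. ∎

*Proof of Theorem 2.* With $s$ as in step 4, Theorem 3 and (3) give $\mathrm{Regret}_T(u)\le\mathrm{Regret}_T^+(u)$. It remains to bound the right side of (4). Write $V=V_T$, $Q=Q_T(u)$, and $\Lambda=\Lambda_T(u)\ge1$.

**The total loss of the bettors.** Let $H=\sum_j\max\{\epsilon_j-W_{j,T},0\}$. In case (a), $H\le\sum_j\epsilon_j=\epsilon$.

In case (b), Lemma 11 with $v=0$ gives $W_{j,T}\ge\epsilon_je^{-\eta_jV}$, because $c^2\le2$. Therefore
$$H\le\epsilon\sum_{j\ge0}\min\{\rho^j,\ r^2V\rho^{-j}\}\le2\epsilon r\sqrt V\,\frac\rho{\rho-1}\le\frac{\epsilon\sqrt V}3. \tag{9}$$
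Here we split the sum at $\rho^j=r\sqrt V$ into two geometric series whose largest terms are at most $r\sqrt V$.

In both cases $H\le E_T$, which proves the theorem for $u=0$.

**The choice of a bettor.** For $u\ne0$, set
$$m=\max\Big\{\frac{2\|u\|}r,\ c\sqrt{\frac Q{2\Lambda}}\Big\},\qquad v=\frac um,\qquad\lambda=\|v\|\le\frac r2,$$
and take $k$ from Lemma 12. Since $c\le\sqrt2$ and $Q\le\|u\|^2V$,
$$m\le\max\{2\|u\|/r,\sqrt Q\},\qquad1/\lambda\le\max\{2/r,\sqrt V\}. \tag{10}$$
By (8) and (10),
$$\rho^{2k}\le\max\{1,\ 6r\sqrt V,\ 3r^2V\}\le1+V. \tag{11}$$

Combine Lemma 11 with (7) and multiply by $m$:
$$\langle\theta_T,u\rangle\le m\ln\frac{W_{k,T}}{\epsilon_k}+m+\frac{c^2Q}{2m}+(1+\gamma)\|u\|\sqrt V .$$
Now use $m\ln(W_{k,T}/m)+m\le W_{k,T}$ and substitute into (4):
$$\mathrm{Regret}_T^+(u)\le\Big[\epsilon_k+\sum_{j\ne k}(\epsilon_j-W_{j,T})\Big]+(1+\gamma)\|u\|\sqrt V+\frac{c^2Q}{2m}+m\ln\frac m{\epsilon_k}. \tag{12}$$
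We claim that the bracket is at most $E_T$ and that $\ln(m/\epsilon_k)\le\Lambda$.

**Case (a).** The bracket is at most $\sum_j\epsilon_j=\epsilon$. Since $2\ln\rho\ge\sqrt\gamma$, (11) gives $k\le\ln(1+V)/\sqrt\gamma$. Together with (10) and $1/\epsilon_k\le(k+2)^2/\epsilon$, this yields $\ln(m/\epsilon_k)\le\Lambda$.

**Case (b).** By (9) and (11), the bracket is at most $\epsilon\sqrt{1+V}+\epsilon\sqrt V/3\le E_T$.

Next we show that $1/\lambda\le2\rho^k/r$. This is clear if $1/\lambda=2/r$. Otherwise (10) gives $1/\lambda\le\sqrt V$, and then (8) gives $\rho^{2k}\ge r^2/(2\lambda^2)$, which implies it. Hence
$$\frac m{\epsilon_k}=\frac{\|u\|}{\lambda\epsilon\rho^k}\le\frac{24\|u\|}{\gamma\epsilon},$$
and the claim follows.

Finally, the definition of $m$ gives
$$\frac{c^2Q}{2m}+m\Lambda\le c\sqrt{\frac{Q\Lambda}2}+c\sqrt{\frac{Q\Lambda}2}+\frac{2\|u\|\Lambda}r\le(1+\gamma)\sqrt{2Q\Lambda}+\frac{24}\gamma\|u\|\Lambda .$$
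Inserting these bounds into (12) completes the proof. ∎

## Appendix B. Proof of Proposition 1

We show that each algorithm, when fed $g_t=z_t$ with no damping, has $\|w_t\|=O(n^{3/2})$ for all $t\le T+1$. For large $n$, all iterates then lie strictly inside the linear part of every loss. In particular, the algorithm of Chen et al. (2022), which tries $h_t=1$ first, accepts this value in every round. It follows that
$$\mathrm{Regret}_T(u)=\sum_{t\le T}\langle z_t,w_t-u\rangle\ge J\|u\|-O(n^{5/2})=(1-o(1))\|u\|\sqrt{2T\ln T}.$$

**The algorithm of Chen et al.** With unit gradients and $h_t=1$, it starts from $\beta_1=0$ and $\mathrm{Wealth}_0=1$, predicts $w_t=\beta_t\mathrm{Wealth}_{t-1}$, and updates
$$\beta_{t+1}=\beta_t-\frac{z_t+2\beta_t}{2t+1},\qquad\mathrm{Wealth}_t=(1-\langle z_t,\beta_t\rangle)\,\mathrm{Wealth}_{t-1}.$$
Thus $\beta_{t+1}=-\sum_{i\le t}z_i/(2t+1)$, and its projection onto the ball of radius $1/2$ is never active.

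For $t\le n$ we have $\langle z_t,\beta_t\rangle\ge0$, so the wealth does not grow. In round $n+j$ it grows by a factor of at most $e^{(j-1)/(2n)}$. The wealth therefore never exceeds $e^{J^2/(4n)}\le\sqrt n$, and $\|w_t\|\le\sqrt n$.

**Radial algorithms.** Write $\|w_{t+1}\|=f_t(\|\sum_{i\le t}g_i\|)$, and let the constant $E$ bound the regret at the origin. The next gradient may point along $w_{t+1}$, so $\|w_{t+1}\|\le E-\mathrm{Regret}_t(0)$ on every sequence.

Feed the algorithm the gradients $\sigma_i\mathbf e_1$ with independent uniform signs, and let $S_t=\sum_{i\le t}\sigma_i$. Then $E-\mathrm{Regret}_t(0)$ is nonnegative with mean $E$, so $f_t(j)\le E/\Pr(S_t=j)$.

On the sequence $z_t$, the only pairs $(t,j)$ that occur are $(t,\ t\bmod2)$ for $t\le n$ and $(n+j,\ j)$ for $j\le J$. For these pairs, Stirling's formula gives
$$\Pr(S_t=j)=\Omega\big(n^{-1/2}e^{-J^2/(2n)}\big)=\Omega(n^{-3/2}).$$
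Hence $f_t(j)=O(n^{3/2})$. ∎

## Appendix C. Proof of Theorem 7

We use the moderate deviation estimate for a sum $S_n$ of $n$ independent uniform signs (Dembo and Zeitouni, 1998, Theorem 3.7.1): if $z\to\infty$ and $z/\sqrt n\to0$, then $\ln\Pr(S_n\ge z\sqrt n)=-(1+o(1))z^2/2$.

Let $N=T-n$, and draw independent uniform signs $\sigma_1,\dots,\sigma_T$. Define
$$\bar u=\frac1{\sqrt N}\sum_{t\le N}\sigma_t\mathbf e_t,\qquad u=U\bar u,\qquad z_t=\begin{cases}\sigma_t\mathbf e_t,&t\le N,\\\sigma_t\bar u,&t>N,\end{cases}$$
and let $\ell_t(w)=\max\{U-\langle z_t,w\rangle,0\}$. These losses are convex and 1-Lipschitz, with infimum zero. Every subgradient of $\ell_t$ lies on the segment from $0$ to $-z_t$, so
$$\sum_t\langle g_t,u\rangle^2\le\sum_t\langle z_t,u\rangle^2=(n+1)U^2.$$

Let $Z=E-\mathrm{Regret}_T(0)$, which is nonnegative by assumption. We have $\ell_t(w_t)-\ell_t(0)\ge-\langle z_t,w_t\rangle$, and the right side has conditional mean zero given $\sigma_1,\dots,\sigma_{t-1}$. Thus $\mathbb E[Z]\le E$.

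Also $\ell_t(0)-\ell_t(u)=\langle z_t,u\rangle$. With $S=\sum_{t>N}\sigma_t$, this gives
$$\mathrm{Regret}_T(u)=E-Z+U\big(\sqrt N+S\big).$$

Let $\mathcal A$ be the event $S\ge(1-\nu/2)\sqrt{2n\Gamma}$. Since $(1-\nu/2)^2<1-\nu/2$, the moderate deviation estimate gives $\Pr(\mathcal A)\ge e^{-(1-\nu/2)\Gamma}$ once $C_\nu$ is large enough. Because $Z\ge0$, some outcome in $\mathcal A$ satisfies
$$Z\le\frac E{\Pr(\mathcal A)}\le U\sqrt T\,e^{-\nu\Gamma/2}.$$

Enlarge $C_\nu$ so that $e^{-\nu\Gamma/2}\le\nu$ and $\frac\nu2\sqrt{2\Gamma}\ge1$. Then $\sqrt N\ge\sqrt T-\sqrt n\ge\sqrt T-\frac\nu2\sqrt{2n\Gamma}$. For the outcome chosen above,
$$\mathrm{Regret}_T(u)\ge-\nu U\sqrt T+U\big(\sqrt T+(1-\nu)\sqrt{2n\Gamma}\big)=(1-\nu)\,U\big(\sqrt T+\sqrt{2n\Gamma}\big).\qquad∎$$
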